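# Echo State Property at Every Network Size: Norm Thresholds for tanh Networks Driven by White Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Input can stabilize a recurrent network whose weight matrix $W$ has norm larger than one. We ask how large a norm a given input law can stabilize in all tanh networks at once, whatever their size, wiring and biases. Manjunath and Jaeger stated a size-independent condition in terms of input amplitude. We show that amplitude alone cannot go beyond norm one, but that independence can.

Let each neuron receive one of several independent white channels with a common law. Let $m_2$ be the largest root mean square slope of tanh under a translate of that law. If no channel feeds more than two neurons, every network with $m_2\|W\|<1$ has the echo state property almost surely. For a fixed law and norm, a network of $N$ neurons then forgets all initial states within $O(N\log N)$ steps. The threshold $1/m_2$ is exact for this class whenever the law has a finite mean. With a private channel for each neuron, uniform on $[-\sigma,\sigma]$, the threshold is $\sqrt{3\sigma/2}$ up to an error exponentially small in $\sigma$.

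If arbitrarily many neurons may share a bounded channel, the threshold drops to one, although any two given trajectories still merge below $1/m_2$. The obstruction consists of entire solutions which encode inputs that have not yet arrived.

**Keywords.** Echo state property, Recurrent neural networks, Random dynamical systems, Synchronization by noise, Volume contraction.

## 1 Introduction

A driven network has the *echo state property* (ESP) with respect to an input sequence if exactly one bi-infinite state sequence is compatible with that input. This input-specific notion is due to Manjunath and Jaeger (2013), who showed that for an ergodic source it holds with probability zero or one. For tanh networks, $\|W\|<1$ guarantees it for all inputs (Jaeger, 2001). So does the same inequality after a diagonal change of coordinates (Buehner et al., 2006; Yildiz et al., 2012).

Manjunath and Jaeger also stated a sufficient condition for $\|W\|>1$. It compares $\|W\|$ with a statistic of the input amplitudes, and the number of neurons plays no part in the comparison. That condition is incorrect (Section 2.1), but its form suggests a question: *up to which norm does a given input law enforce the ESP on every network, of every size?*

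Our *results* concern white input. The answer depends on the *fan-out* $B$, the largest number of neurons that read the same channel. For channels with law $\nu$, write $\rho_B(\nu)$ for the critical norm (Definition 2.2), and put

$$m_p(\nu):=\sup_{b\in\mathbb R}\big(E\operatorname{sech}^{2p}(b+\xi)\big)^{1/p},\qquad \xi\sim\nu .$$

Since $\tanh'=\operatorname{sech}^2$, this is the $L^p$ mean of the slope at the least favorable bias. It is smaller than one unless $\nu$ is a point mass. We prove the following.

1. For every $\nu$ and $B\ge2$, $\ \rho_B(\nu)\ge 1/m_B(\nu)$ (Theorem 3.1).
2. If $\nu$ has a finite mean, then $\rho_2(\nu)=1/m_2(\nu)$ (Theorem 4.1).
3. If $\nu$ is uniform on $[-\sigma,\sigma]$, then $\rho_1(\nu)=\sqrt{3\sigma/2}\,(1+O(e^{-\sigma/32}))$ as $\sigma\to\infty$ (Theorem 4.2).
4. If $\nu$ has bounded support, then $\rho_B(\nu)\to1$ as $B\to\infty$ (Theorem 5.1).

For example, independent noise uniform on $[-6,6]$ at each neuron gives the ESP almost surely to every network with $\|W\|<3$. This remains true when any signal independent of the noise is added.

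The mean squared slope is familiar from the mean-field theory of large random networks (Molgedey et al., 1992; Massar et al., 2013). Wainrib and Galtier (2016) used it to obtain a *local* ESP, which concerns small perturbations. They stressed that contraction of each given pair of states falls short of contraction of all pairs at once. Theorem 3.1 is global, and it applies to each finite, deterministic $W$ below the threshold.

Earlier global results take other routes. Ceni et al. (2020) obtain the ESP from inputs that are large enough for the given network. Random contraction criteria (e.g., Tabareau et al., 2013) maximize the norm of the Jacobian over states before averaging over inputs. For a large dense multiple of an orthogonal matrix with bounded input, that maximum is just $\|W\|$. The theory of synchronization by noise (Flandoli et al., 2017; Newman, 2018) combines local stability with irreducibility or controllability hypotheses. We know of no earlier valid criterion that covers all networks of a given norm above one under bounded input.

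Our *method* is to follow volumes of all dimensions. Independence makes the expected volumes contract, and we convert this into a bound on the diameter of the whole image of the state space. The conversion adapts the covering argument of Douady and Oesterlé (1980), which Debussche (1998) carried over to random attractors.

Section 2 fixes the setting. Section 3 proves the sufficient condition and Section 4 its sharpness. Section 5 treats a channel shared by all neurons. Two auxiliary proofs are deferred to Appendix A.

## 2 The critical norm of an input law

We study networks

$$x_{n+1}=\tanh(Wx_n+u_n),\qquad x_n\in X:=[-1,1]^N, \tag{1}$$

where tanh acts componentwise and $u_n=(u_n^1,\dots,u_n^N)$ is the total external drive, including biases. Norms are Euclidean or the induced operator norm. For $n\ge m$, let $\phi(n,m,x)$ be the state at time $n$ reached from $x\in\mathbb R^N$ at time $m$.

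**Definition 2.1.** (Manjunath et al., 2013.) An *entire solution* is a sequence $\{x_n\}_{n\in\mathbb Z}\subset X$ satisfying (1). The network has the *ESP with respect to* $\{u_n\}$ if there is exactly one entire solution.

The compact sets $\phi(n,m,X)$ decrease as $m\to-\infty$. Their intersection consists of the values of entire solutions at time $n$ (Manjunath et al., 2013, Lemma 2.1). Hence the ESP is equivalent to

$$\lim_{m\to-\infty}\operatorname{diam}\phi(n,m,X)=0\quad\text{for all } n. \tag{2}$$

**Definition 2.2.** A *white input with law $\nu$ and fan-out at most $B$* has the form

$$u_n^i=b^i+\xi_n^{\pi(i)} .$$

Here the biases $b^i$ are constants, the variables $\xi_n^j$ are independent with law $\nu$, and the map $\pi$ takes no value more than $B$ times. The *critical norm* $\rho_B(\nu)$ is the supremum of all $\rho$ such that the ESP holds almost surely for every $N$, every $W$ with $\|W\|\le\rho$, and every such input.

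Clearly $\rho_1(\nu)\ge\rho_2(\nu)\ge\dots\ge1$.

Two constructions will recur. A *ring* is a network whose neurons form cyclically ordered layers, each receiving recurrent connections only from its predecessor. Its norm is the largest norm of a weight block between consecutive layers.

*Pairing* replaces each neuron by two neurons with the same drive $u$ and opposite recurrent fields $\pm h$. The pair passes on half the difference of its two states,

$$f_u(h):=\tfrac12\big(\tanh(u+h)-\tanh(u-h)\big).$$

Pairing turns $W$ into $W\otimes\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, which has the same norm. We note that

$$f_u(0)=0,\qquad f_u'(0)=\operatorname{sech}^2u,\qquad |f_u(h)|\le|h|,\qquad |f_u(h)-\tanh h|\le|u|. \tag{3}$$

### 2.1 Some remarks on amplitude

With $C_n:=\min_i|u_n^i|$, Theorem 4.1(ii) of (Manjunath et al., 2013) asserts the ESP whenever

$$\limsup_{j\to\infty}\frac1j\sum_{n=-j}^{-1}(C_n-1-\ln2)\,\mathbf 1\{C_n\ge2\}>\frac{\ln\|W\|}{2}. \tag{4}$$

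Their Theorem 4.2 is the version for ergodic sources.

**Proposition 2.1.** *For all $\rho>1$ and $C>0$ there is a network with $\|W\|\le\rho$ that lacks the ESP for the constant input $u_n^i=C$.*

**Proof.** Take $M$ neurons without incoming recurrent connections, so that their state is $\tanh C$. Connect each of them, with weight $-C/(M\tanh C)$, to one further neuron with self-weight $w\in(1,\rho)$. Then $\|W\|^2=w^2+C^2/(M\tanh^2C)\le\rho^2$ for large $M$. The last neuron evolves by $x\mapsto\tanh(wx)$, which has three fixed points. ■

For large $C$ this input satisfies (4), so both statements fail as written. The cause is their estimate (17), which treats $Wx$ as a point of $[-1,1]^N$. Their 0–1 law is not affected.

The example shows that a large network can cancel a predictable drive at almost no cost in norm. We therefore turn to unpredictable drives.

## 3 A sufficient condition for the ESP at every size

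The condition needs neither stationarity nor whiteness.

**Definition 3.1.** Let $B\ge2$ be an integer and $c>0$. A random input, adapted to a filtration $\{\mathcal F_n\}$, is *of type $(B,c)$* if the neurons can be split into groups of size at most $B$ with the following properties. Almost surely, under the conditional law of $u_n$ given $\mathcal F_{n-1}$,

(i) the drives of different groups are mutually independent;

(ii) the mean of $\operatorname{sech}^{2B}(z+u_n^i)$ is at most $c^B$ for all $i$ and all $z\in\mathbb R$.

A white input with law $\nu$ and fan-out at most $B$ is of type $(B,m_B(\nu))$. It remains so after adding a signal that is independent of the channels or determined by their past.

For an $N\times k$ matrix $V$, let $\operatorname{vol}(V):=\det(V^{\mathsf T}V)^{1/2}$ be the $k$-dimensional volume spanned by its columns. We have $\operatorname{vol}(WV)\le\|W\|^k\operatorname{vol}(V)$.

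**Lemma 3.1.** *Let $B\ge2$, and let $d_1,\dots,d_N$ be positive random variables with $Ed_i^B\le c^B$. Suppose they split into mutually independent groups of size at most $B$. Then $D=\operatorname{diag}(d_i)$ satisfies*

$$E\operatorname{vol}(DV)\le c^k\operatorname{vol}(V)$$

*for every fixed $N\times k$ matrix $V$.*

**Proof.** We may assume that $V$ has rank $k$. Fix a group $G$, and let $\tilde D$ be $D$ with $d_i$ replaced by $c$ for $i\in G$. We show that $E\operatorname{vol}(DV)\le E\operatorname{vol}(\tilde DV)$. Treating the groups one after another then proves the lemma.

Condition on the variables outside $G$. Let $v_i^{\mathsf T}$ be the rows of $V$, and put $Q=V^{\mathsf T}\tilde D^2V$ and $w_i=cQ^{-1/2}v_i$ for $i\in G$. Since $Q-c^2v_iv_i^{\mathsf T}$ is positive semidefinite, $\|w_i\|\le1$. Moreover,

$$\frac{\operatorname{vol}(DV)}{\operatorname{vol}(\tilde DV)}=(\det R)^{1/2},\qquad R:=I+\sum_{i\in G}\Big(\frac{d_i^2}{c^2}-1\Big)w_iw_i^{\mathsf T}.$$

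The matrix $R$ is positive definite, and at most $B$ of its eigenvalues differ from one. Pad these with ones to a list of $B$ numbers. Their product is $\det R$ and their sum is $B+\operatorname{tr}(R-I)$.

Put $p_i=\|w_i\|^2/B$, so that $\sum_{i\in G} p_i\le1$. The inequality of arithmetic and geometric means, followed by the convexity of $t\mapsto t^{B/2}$, gives

$$(\det R)^{1/2}\le\Big(1-\sum_{i\in G}p_i+\sum_{i\in G}p_i\frac{d_i^2}{c^2}\Big)^{B/2}\le 1-\sum_{i\in G}p_i+\sum_{i\in G}p_i\frac{d_i^B}{c^B}.$$

The right side has conditional mean at most one. ■

For the rest of this section, let the input be of type $(B,c)$ and assume

$$\|W\|\le\rho,\qquad \rho\ge1,\qquad \lambda:=c\rho<1. \tag{5}$$

Put $r_0:=\lambda/(2\rho^2)$ and $\alpha:=\ln r_0/\ln\lambda>1$.

**Lemma 3.2.** *Let $\ell\ge1$ and $0<r\le r_0^\ell$, and let $x\in\mathbb R^N$ be $\mathcal F_{t-1}$-measurable. The image under $\phi(t+\ell,t,\cdot)$ of the closed ball of radius $r$ about $x$ can be covered by closed balls of radius $\lambda^\ell r$, chosen $\mathcal F_{t+\ell-1}$-measurably, whose number has conditional mean at most $14^N$ given $\mathcal F_{t-1}$.*

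**Proof.** Write $F=\phi(t+\ell,t,\cdot)$, and let $U$ be the closed unit ball. The Jacobian of one step has norm at most $\rho$. It is $\rho^2$-Lipschitz because $|\tanh''|\le1$. By the chain rule, $F'$ has Lipschitz constant at most $\ell\rho^{2\ell}\le(2\rho^2)^\ell$. Since $(2\rho^2)^\ell r^2\le\lambda^\ell r$, Taylor's formula yields

$$F(x+rU)\subset F(x)+\lambda^\ell r\,(TU+U),\qquad T:=\lambda^{-\ell}F'(x).$$

It remains to cover $TU+U$ by unit balls. Fix a maximal subset of $\mathbb R^N$ with mutual distances at least one, and keep those of its points whose unit balls meet $TU+U$. This is a measurable choice of a cover.

Let $s_i$ be the singular values of $T$. Both $U$ and $TU$ lie in an ellipsoid $\mathcal E$ with semi-axes $\max(1,s_i)$. The open balls of radius $\frac12$ about the chosen points are disjoint and lie in $\frac72\mathcal E$. Their number is therefore at most

$$7^N\prod_i\max(1,s_i)\le7^N\det(I+T^{\mathsf T}T)^{1/2}\le7^N\sum_{S\subset\{1,\dots,N\}}\operatorname{vol}(T_S).$$

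Here $T_S$ consists of the columns of $T$ indexed by $S$, and $\operatorname{vol}(T_\emptyset)=1$. We used the expansion $\det(I+T^{\mathsf T}T)=\sum_S\operatorname{vol}(T_S)^2$ into principal minors.

Now $F'(x)=D_{t+\ell-1}W\cdots D_tW$, where $D_n$ is diagonal with entries $\operatorname{sech}^2((W\phi(n,t,x))^i+u_n^i)$. Given $\mathcal F_{n-1}$, the state $\phi(n,t,x)$ is known, so $D_n$ satisfies the hypotheses of Lemma 3.1. Each step thus multiplies expected $k$-volumes by at most $\lambda^k$. Hence $E[\operatorname{vol}(T_S)\mid\mathcal F_{t-1}]\le1$ for each of the $2^N$ sets $S$. ■

Each use of Lemma 3.2 costs a factor $14^N$. As the balls shrink, however, the lemma applies over ever longer time spans, so that it is needed only logarithmically often.

**Theorem 3.1.** *Let the input be of type $(B,c)$ and assume (5). Then for all $m\in\mathbb Z$ and $n\ge1$,*

$$E\operatorname{diam}\phi(m+n,m,X)\le\Big(\frac{600\sqrt N\,n^{6\alpha}}{r_0}\Big)^N\lambda^n. \tag{6}$$

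*Consequently:*

*(i) The ESP holds almost surely.*

*(ii) For $0<\varepsilon<1$, the expected diameter is at most $\varepsilon$ once $n\ge C\,(N\ln(2N)+\ln(1/\varepsilon))$, where $C$ depends only on $\rho$ and $\lambda$.*

*(iii) $\rho_B(\nu)\ge1/m_B(\nu)$ for every $\nu$ and $B\ge2$. In particular, $\rho_1(\nu)\ge1/m_2(\nu)$.*

**Proof.** Cover $X$ by at most $(3\sqrt N/r_0)^N$ balls of radius $r_0$. Define

$$t_0=0,\qquad t_{j+1}=\min\big(n,\ t_j+1+\lfloor t_j/\alpha\rfloor\big).$$

Suppose that $\phi(m+t_j,m,X)$ has been covered by balls of radius $r_0\lambda^{t_j}=r_0^{1+t_j/\alpha}$. Lemma 3.2 applies to each of them with $\ell=t_{j+1}-t_j$. It gives a cover at time $m+t_{j+1}$ with radius $r_0\lambda^{t_{j+1}}$, and it multiplies the expected number of balls by at most $14^N$.

We have $t_1=1$ and $t_{j+1}\ge\min(n,(1+1/\alpha)t_j)$. Thus $n$ is reached after at most $2+2\alpha\ln n$ stages. The expected number of balls in the final cover is at most

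$$(3\sqrt N/r_0)^N\,14^{N(2+2\alpha\ln n)}\le(600\sqrt N\,n^{6\alpha}/r_0)^N.$$

The set $\phi(m+n,m,X)$ is connected, so its diameter is at most the sum of the diameters of these balls. As $2r_0\le1$, this proves (6).

The diameters in (2) are monotone in $m$, so (6) gives (i). For (ii), insert $\ln n\le\ln(N/\eta)+\eta n/N$ into (6), with $\eta$ defined by $6\alpha\eta=\frac12\ln(1/\lambda)$. For (iii), take $c=m_B(\nu)$. The case $c=1$ is covered by $\rho_B\ge1$. ■

Positive diagonal matrices $\Delta$ commute with the slope matrices $D_n$. The same proof therefore works in the coordinates $\Delta x$, with different constants in the Taylor estimate and the initial cover. It gives the almost sure ESP whenever $c\inf_\Delta\|\Delta W\Delta^{-1}\|<1$. For inputs of type $(B,c)$, this enlarges the range of the diagonal criterion by the factor $1/c$.

## 4 Sharpness of the condition

Fix $\rho>0$ and a common bias $b$. Consider a ring in which layer $0$ is a single neuron and layers $1,\dots,L$ have $M\ge2$ neurons each. Starting from layer $0$, its weight blocks are

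$$\rho O_1e,\quad\rho O_2,\ \dots,\ \rho O_L,\quad\rho e^{\mathsf T}O_{L+1},$$

where the $O_\ell$ are orthogonal $M\times M$ matrices and $e$ is the first coordinate vector. Then $\|W\|=\rho$. Giving every neuron its own channel yields the *plain ring*, which has fan-out one. Pairing it yields the *paired ring*, which has fan-out two.

In either ring, the value of layer $0$ at time $(j+1)(L+1)$ is a function $F_j$ of its value at time $j(L+1)$. For fixed matrices, the maps $F_j:\mathbb R\to[-1,1]$ are independent and identically distributed. Their first two derivatives are bounded by a deterministic constant $K$.

Let $D_\ell$ be the diagonal matrix of slopes met in layer $\ell$ by the trajectory from $s$, and let $d$ be the slope met on returning to layer $0$. The chain rule gives

$$\ln|F_0'(s)|=\sum_{\ell=1}^L\ln\big(\rho\|D_\ell\theta_\ell\|\big)+\ln\big(\rho\, d\,|e^{\mathsf T}\theta_{L+1}|\big), \tag{7}$$

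where $\theta_1=O_1e$ and $\theta_{\ell+1}=O_{\ell+1}D_\ell\theta_\ell/\|D_\ell\theta_\ell\|$.

The next lemma is a one-dimensional case of the principle that a positive Lyapunov exponent prevents synchronization (cf. Scheutzow et al., 2017).

**Lemma 4.1.** *Suppose that $s_{j+1}=F_j(s_j)$, that $\{(F_j,s_j)\}_{j\in\mathbb Z}$ is stationary and ergodic, and that $E\ln|F_0'(s_0)|>0$. Then the ESP fails almost surely.*

**Proof.** Put $a_j=|F_j'(s_j)|$, and choose $\eta\in(0,1)$ with $E\ln((1-\eta)a_0)>0$. Define $\varepsilon_j$ for $j\le0$ by $\varepsilon_{j+1}=(1-\eta)a_j\varepsilon_j$, starting from some $\varepsilon_0>0$. By Birkhoff's theorem, $|j|^{-1}\ln\varepsilon_j$ almost surely has a finite negative limit as $j\to-\infty$. Hence $\varepsilon_j/a_j=(1-\eta)\varepsilon_j^2/\varepsilon_{j+1}\to0$. After decreasing $\varepsilon_0$, depending on the realization, we have $K\varepsilon_j\le\eta a_j$ for all $j<0$.

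By Taylor's formula, the intervals $I_j=[s_j-\varepsilon_j,s_j+\varepsilon_j]$ satisfy $F_j(I_j)\supset I_{j+1}$. In particular they lie in $[-1,1]$, and $F_{-1}\circ\dots\circ F_j([-1,1])\supset I_0$ for all $j<0$. So (2) fails. ■

We will select the matrices $O_\ell$ by averaging over Haar measure, which randomizes the direction $\theta_\ell$ in each layer. This use of rotation invariance is familiar from products of random matrices (Cohen et al., 1984). Put $\kappa(z):=E\operatorname{sech}^4(z+\xi)$, so that $m_2(\nu)^2=\sup\kappa$.

**Lemma 4.2.** *Let $\nu$ have a finite mean. Let $O$ be a Haar orthogonal $M\times M$ matrix, and let $\xi_1,\dots,\xi_M\sim\nu$, all independent. For a unit vector $w$ and $x\in[-1,1]^M$, put $\theta=Ow$, $h=\rho Ox$ and*

$$Z=\sum_{i=1}^M\theta_i^2\operatorname{sech}^4(b+h_i+\xi_i).$$

*The following hold as $M\to\infty$, uniformly in $w$ and $x$.*

*(i) If $x=0$, then $E\ln Z\ge\ln\kappa(b)-o(1)$.*

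*(ii) If $R>0$ and $\delta:=2e^{-R^2/(4\rho^2)}<1$, then $E\ln Z\ge\ln\big((1-\delta)\min_{|z|\le R}\kappa(b+z)\big)-o(1)$.*

The proof is in Appendix A.

**Theorem 4.1.** *If $\nu$ has a finite mean, then $\rho_2(\nu)=1/m_2(\nu)$.*

**Proof.** By Theorem 3.1 it suffices to find, for each $\rho>1/m_2(\nu)$, a paired ring without the ESP. Choose $b$ with $\rho^2\kappa(b)>1$. By (3), $s_j=0$ is an orbit of the maps $F_j$. Along it all recurrent fields vanish, and all slopes have the form $\operatorname{sech}^2(b+\xi)$.

Draw the $O_\ell$ independently from Haar measure. By Lemma 4.2(i), for a sufficiently large fixed $M$, the first $L$ terms of (7) at $s=0$ have a common mean $\gamma>0$. The last term has a finite mean independent of $L$. So the mean of $\ln|F_0'(0)|$ over matrices and inputs is positive for large $L$. By Fubini's theorem, the mean over inputs alone is positive for some fixed matrices. Lemma 4.1 completes the proof. ■

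In the plain ring the recurrent fields do not vanish. For wide uniform input, however, they are typically of order $\sqrt\sigma$, and $\kappa$ is almost constant on that scale.

**Theorem 4.2.** *Let $\nu$ be uniform on $[-\sigma,\sigma]$. For all sufficiently large $\sigma$,*

$$\frac{3\sigma}2\le\rho_1(\nu)^2\le\frac{3\sigma}2\big(1+3e^{-\sigma/32}\big).$$

*The lower bound holds for every $\sigma>0$.*

**Proof.** Since $\int_{\mathbb R}\operatorname{sech}^4=4/3$, we have $m_2^2\le2/(3\sigma)$. Theorem 3.1 gives the lower bound.

Let $\rho^2$ be the stated upper bound, and take $b=0$ and $R=\sigma/2$. For large $\sigma$ we have $\rho^2\le2\sigma$, so $\delta\le2e^{-\sigma/32}$. Also

$$\min_{|z|\le R}\kappa(z)\ge\frac1{2\sigma}\int_{-\sigma/2}^{\sigma/2}\operatorname{sech}^4\ge\frac2{3\sigma}\big(1-6e^{-2\sigma}\big).$$

Thus $\rho^2(1-\delta)\min_{|z|\le R}\kappa(z)>1$ for large $\sigma$.

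Take the plain ring with independent Haar matrices. By Lemma 4.2(ii) we can fix $M$ and $\gamma>0$ with the following property. For every $s\in[-1,1]$, each of the first $L$ terms of (7) has conditional mean at least $\gamma$, given the matrices and inputs of the earlier layers.

All recurrent fields are bounded by $\rho\sqrt M$. So these terms are uniformly bounded, and the last term of (7) has a uniformly bounded second moment. Subtracting conditional means and using the orthogonality of martingale increments, we get

$$E\big(\gamma L-\ln|F_0'(s)|\big)^+\le C\sqrt L,$$

with $C$ independent of $s$ and $L$.

Let $\mu$ be the image under tanh of the measure with density $1/(2\sigma)$ on $\{|z|\le\sigma+\rho\sqrt M\}$. Its mass is finite and independent of $L$. For large $L$, Fubini's theorem provides fixed matrices for which

$$\int E\big(\gamma L-\ln|F_0'(s)|\big)^+\,d\mu(s)<\gamma L, \tag{8}$$

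where $E$ now refers to the inputs only.

Suppose that this network has the ESP almost surely. Its entire solution $x_n=\lim_{m\to-\infty}\phi(n,m,0)$ is then a fixed measurable function of the inputs before time $n$. Let $s_j$ be its layer-$0$ value at time $j(L+1)$. The sequence $\{(F_j,s_j)\}$ is stationary and ergodic, and $s_0$ is independent of $F_0$.

Moreover $s_0=\tanh(h+\xi)$, where $|h|\le\rho\sqrt M$ and $\xi\sim\nu$ is independent of $h$. Hence the law of $s_0$ is bounded above by $\mu$. Now (8) gives $E\ln|F_0'(s_0)|>0$, and Lemma 4.1 yields a contradiction. ■

## 5 Loss of the ESP under a shared channel

Fan-out has no bearing on the following estimate for two given trajectories. The Cauchy–Schwarz inequality gives

$$E\big(\tanh(h+\xi)-\tanh(h'+\xi)\big)^2\le m_2^2(h-h')^2.$$

Summing over neurons and iterating, we obtain for white input of any fan-out

$$E\|\phi(n,0,x)-\phi(n,0,y)\|^2\le(m_2\|W\|)^{2n}\|x-y\|^2. \tag{9}$$

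One might expect the ESP to behave likewise. We now show that it does not. The first step, proved in Appendix A, redistributes gain around a ring.

**Lemma 5.1.** *Let a ring have $T$ nonzero weight blocks, the product of whose norms is less than $\rho^T$. By making copies of neurons, with unchanged drives, one obtains a ring with $\|W\|\le\rho$ to which the entire solutions of the original ring lift injectively.*

**Theorem 5.1.** *For all $\rho>1$ and $\sigma>0$ there are a matrix $W$ with $\|W\|\le\rho$ and biases $b^i$ such that the ESP fails for the input $u_n^i=b^i+\xi_n$, for **every** sequence $\{\xi_n\}\subset[-\sigma,\sigma]$. Consequently, $\rho_B(\nu)\to1$ as $B\to\infty$ for every $\nu$ of bounded support.*

The network contains delay lines for every quantized input word of length $L$, with biases that cancel that word. A signal survives if it always enters the lines that match the coming input. The signal itself selects the next lines, through an expanding map, so some initial state makes all the right selections. Routing it through a Hadamard transform costs only a polynomial factor in norm, which Lemma 5.1 absorbs.

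The proof uses two standard devices: the computation of parity by threshold gates (Siu et al., 1995) and chains of covering relations (Zgliczyński et al., 2004).

**Proof.** Let $L$ be large, and put

$$k=L^2,\qquad q=2^k,\qquad\Gamma=L^3,\qquad\varepsilon=4^{-k}.$$

Divide $[-\sigma,\sigma]$ into $2^L$ equal intervals. Let the words $a\in\{0,1\}^k$ enumerate the $L$-tuples $(\beta_1(a),\dots,\beta_L(a))$ of their midpoints.

Write $\tanh^{\circ L}$ for the $L$-th iterate of tanh, and put $\tau=\tanh^{\circ L}(1)$. From $\tanh z\ge z/(1+z)$ for $z\ge0$ we get $\tau\ge1/(L+1)$. The map $\psi=\tau^{-1}\tanh^{\circ L}$ is an increasing homeomorphism of $[0,1]$ with Lipschitz constant at most $1/\tau$. Hence the intervals

$$J_0=\psi^{-1}\big[\tfrac18,\tfrac38\big],\qquad J_1=\psi^{-1}\big[\tfrac58,\tfrac78\big]$$

lie in $[\tau/8,\,1-\tau/8]$.

*Step 1: the ring.* A *gate* with argument $z$ is a neuron with state $\tanh(\Gamma z+\xi)$, where $\xi$ is the current input. We read it through the affine function $H(z)=\frac12(1+\tanh(\Gamma z+\xi))$. All gates in one layer see the same $\xi$, and additive constants are absorbed in the biases. Below, $a$ and $s$ range over $\{0,1\}^k$, $j$ ranges over $\{1,\dots,k\}$, and $s\cdot a$ is the real inner product. The ring has $L+2$ layers.

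- *Layers $1,\dots,L$.* For each $(a,j)$ there is a line of $L$ pairs, joined with weight one. The $\ell$-th pair has drive $\xi-\beta_\ell(a)$. Call the field entering the first pair $o_{a,j}$ and the value of the last pair $y_{a,j}$.

- *Layer $L+1$.* Put $z_{s,j}=\tau^{-1}\sum_a(-1)^{s\cdot a}y_{a,j}$. There are gates with arguments $\pm z_{s,j}-c$ for $c\in\{\frac14,\frac12,\frac34\}$. From them form
$$e_j(c)=\frac1q\sum_s\big[H(z_{s,j}-c)+H(-z_{s,j}-c)\big],\qquad\hat a_j=e_j(\tfrac12),\qquad t_j=e_j(\tfrac14)-e_j(\tfrac34).$$
Since $H$ is increasing with values in $[0,1]$, we have $t_j\in[0,2]$.

- *Layer $L+2$.* For each $(s,j)$ and each $r\in\{0,\dots,k\}$ there are the two gates that occur in
$$G_{s,j}=\sum_{r=0}^k(-1)^r\Big[H\big(s\cdot\hat a-r+\tfrac12t_j-\tfrac14\big)-H\big(s\cdot\hat a-r-\tfrac12\big)\Big].$$
The fields returned to the first layer are $o'_{a,j}=q^{-1}\sum_s(-1)^{s\cdot a}G_{s,j}$.

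*Step 2: the norms.* The Hadamard matrix $((-1)^{s\cdot a})$ has norm $\sqrt q$. The blocks inside the lines have norm one. The block into layer $L+1$ has norm at most $\sqrt{3q}\,\Gamma/\tau$. The block into layer $L+2$ has $2qk(k+1)$ rows, $6qk$ columns and entries of modulus at most $\Gamma/(2q)$, so its norm is at most $\Gamma k\sqrt{3(k+1)}$. The block into layer $1$ has norm at most $\sqrt{(k+1)/q}$.

The factors $\sqrt q$ cancel, and the product of all the norms is $O(L^{11})$. This is less than $\rho^{L+2}$ for large $L$. By Lemma 5.1, it suffices to show that the present ring lacks the ESP.

*Step 3: one cycle.* Fix the input sequence and divide time into cycles of $L+2$ steps. Following the activity once around the ring during cycle $n$ defines a continuous map $\Psi_n:o\mapsto o'$. Choose a word $a^n$ whose midpoints are within $\sigma2^{-L}$ of the first $L$ inputs of cycle $n$. Define the box

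$$Q_n=\big\{o:\ |o_{a,j}|\le\varepsilon\ \text{ for } a\ne a^n,\quad o_{a^n,j}\in J_{a^{n+1}_j},\quad j=1,\dots,k\big\}.$$

We claim that the following hold for large $L$, whatever the input.

(a) If $o\in Q_n$ and $a\neq a^{n+1}$, then $|\Psi_n(o)_{a,j}|\le\varepsilon$.

(b) On one of the two faces of $Q_n$ where $o_{a^n,j}$ is extreme, $\Psi_n(o)_{a^{n+1},j}\le\varepsilon$. On the other, $\Psi_n(o)_{a^{n+1},j}\ge1-\varepsilon$.

(c) $\Psi_n$ maps the cube $\{o:\max|o_{a,j}|\le\varepsilon\}$ into itself.

Write $\approx$ for equality up to $e^{-L^3/8}$ times a polynomial in $L$, with constants depending only on $\sigma$. Such errors are smaller than $\varepsilon$ for large $L$. We have $H(z)\approx\mathbf 1\{z>0\}$ whenever $|z|\ge1/16$.

Let $o\in Q_n$. By (3), $|y_{a,j}|\le\varepsilon$ for $a\ne a^n$, and $|y_{a^n,j}-\tau\psi(o_{a^n,j})|\le L\sigma2^{-L}$. Therefore

$$\big|\,|z_{s,j}|-\psi(o_{a^n,j})\big|\le(L+1)\big(L\sigma2^{-L}+q\varepsilon\big)\le\tfrac1{16}. \tag{10}$$

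It follows that $\hat a\approx a^{n+1}$. It also follows that $t_j\approx0$ if $\psi(o_{a^n,j})\in\{\frac18,\frac78\}$, and $t_j\approx1$ if $\psi(o_{a^n,j})\in\{\frac38,\frac58\}$.

As $H$ is $\Gamma$-Lipschitz, we may replace $\hat a$ by $a^{n+1}$ in $G_{s,j}$. For $r\ne s\cdot a^{n+1}$, the two gate arguments then have the same sign and modulus at least $\frac14$, so the bracket is $\approx0$. Hence

$$G_{s,j}\approx(-1)^{s\cdot a^{n+1}}H\big(\tfrac12t_j-\tfrac14\big),\qquad o'_{a,j}\approx\mathbf 1\{a=a^{n+1}\}\,H\big(\tfrac12t_j-\tfrac14\big).$$

This proves (a) and (b). In the situation of (c), all $|z_{s,j}|\le1/16$, so $\hat a\approx0$ and $t_j\approx0$. The same calculation gives $o'\approx0$.

*Step 4: a surviving trajectory.* We use the Poincaré–Miranda theorem (Kulpa, 1997). It states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$-th component is nonpositive on one $i$-th face and nonnegative on the opposite face.

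Fix $m<0$, and consider the box of all $(o^m,\dots,o^0)\in Q_m\times\dots\times Q_0$.

- To the coordinate $o^n_{a,j}$ with $a\ne a^n$, assign the function $o^n_{a,j}-\Psi_{n-1}(o^{n-1})_{a,j}$. For $n=m$, replace the second term by $0$.
- To the coordinate $o^n_{a^n,j}$, assign the function $\Psi_n(o^n)_{a^{n+1},j}-o^{n+1}_{a^{n+1},j}$. For $n=0$, replace the second term by $\frac12$.

The sign conditions hold by (a), by (b), and because $\varepsilon<\tau/8$. A zero is an orbit $o^{n+1}=\Psi_n(o^n)$, $m\le n<0$, that ends in $Q_0$. By the estimate leading to (10), its line output $y_{a^0,1}$ in cycle $0$ is at least $\tau/16$. By (c), the orbit starting from $o^m=0$ has $|y_{a^0,1}|\le\varepsilon<\tau/32$.

Both orbits are realized by trajectories of the network that start in $X$ after the first step of cycle $m$. Since $m$ is arbitrary, (2) fails. Finally, the network obtained from Lemma 5.1 is finite, so it is admissible in Definition 2.2 for all large $B$. ■

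Let $\nu$ be bounded and not a point mass, and take $1<\rho<1/m_2(\nu)$. By (9), any two given trajectories of this network merge exponentially fast, almost surely. Yet the ESP fails for every realization of the input. The surviving states in cycle $n$ encode the word $a^{n+1}$, whose inputs arrive only in the following cycle. Ceni et al. (2020, Remark 3.2) observed that attraction of almost all states need not imply the ESP. Theorem 5.1 shows that this happens in tanh networks of norm arbitrarily close to one, even under uniform mean-square contraction.

## 6 Conclusion

A size-independent guarantee of the ESP beyond norm one does exist, and it rests on the independence of the drives that different neurons receive. For white input with finite mean and fan-out at most two, the reciprocal root mean square slope is the exact critical norm. For bounded input with unlimited fan-out, the critical norm is one.

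We have not determined $\rho_B$ for finite $B\ge3$, or $\rho_1$ for general laws. Nor do we know whether the washout time $O(N\log N)$ can be shortened. The thresholds are worst-case statements, and a typical random reservoir may tolerate a larger norm.

## A Appendix: Proofs of two intermediate results

**Proof of Lemma 4.2.** Given $O$, the variable $Z$ has mean $\sum_i\theta_i^2\kappa(b+h_i)$ and variance at most $\sum_i\theta_i^4$. Since $\theta$ is uniform on the sphere, $E\sum_i\theta_i^4=3/(M+2)$. Hence

$$Z-\sum_i\theta_i^2\kappa(b+h_i)\to0$$

in probability, uniformly in $w$ and $x$. In case (i) the sum equals $\kappa(b)$.

In case (ii), write $h=\rho\|x\|\theta'$ with $\theta'$ uniform on the sphere. By the Cauchy–Schwarz inequality and $\|x\|\le\sqrt M$,

$$\sum_{i:\,|h_i|>R}\theta_i^2\le\Big(M\sum_i\theta_i^4\Big)^{1/2}\Big(\frac1M\#\big\{i:\sqrt M|\theta_i'|>R/\rho\big\}\Big)^{1/2}.$$

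The law of each factor on the right is independent of $w$ and $x$. Represent uniform vectors as normalized Gaussian vectors, and let $g$ be standard normal. By the law of large numbers, the product tends in probability to

$$\big(3P(|g|>R/\rho)\big)^{1/2}\le\sqrt3\,e^{-R^2/(4\rho^2)}<\delta.$$

Thus, if $\ln z_0$ denotes the claimed bound in either case, $(\ln z_0-\ln Z)^+\to0$ in probability, uniformly in $w$ and $x$.

It remains to check uniform integrability. Jensen's inequality and $\operatorname{sech}z\ge e^{-|z|}$ give

$$0\le-\ln Z\le4|b|+4\sum_i\theta_i^2|h_i|+4\sum_i\theta_i^2|\xi_i|.$$

The first sum has second moment at most $\rho^2M\,E\sum_i\theta_i^4\le3\rho^2$. For the second sum, convexity gives

$$E\Big(\sum_i\theta_i^2|\xi_i|-t\Big)^+\le E(|\xi_1|-t)^+,$$

which tends to zero as $t\to\infty$. So both sums are uniformly integrable, and the convergence holds in mean. ■

**Proof of Lemma 5.1.** Let $A_t$ be the block from layer $t-1$ to layer $t$, with $t$ taken modulo $T$. Replace each neuron of layer $t$ by $p_t$ copies, and let the next layer read the average of these copies. The new block is the Kronecker product of $A_t$ with the $p_t\times p_{t-1}$ matrix whose entries all equal $1/p_{t-1}$. Its norm is $\|A_t\|\sqrt{p_t/p_{t-1}}$.

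Positive real numbers $p_t$ can be chosen to make all these norms equal to the geometric mean of the $\|A_t\|$, which is less than $\rho$. Nearby rational numbers keep the norms below $\rho$, and we clear denominators. An entire solution lifts by giving all copies of a neuron its original state. ■
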